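# Solving Linear Algebraic Equations Asynchronously with Limited Bandwidth: A Sharp Tradeoff for Linear Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares (LS) problems with $m$ equations and $n$ unknowns. Each agent knows a well-conditioned block of $r<n$ rows and runs a time-invariant linear iteration whose coefficients are piecewise smooth functions of that block. The agents repeatedly exchange $N$ packets of at most $k$ numbers each, which may be delayed, reordered or read more than once. One iteration must converge for every delay bound and every full-column-rank matrix. We determine what it takes to obtain an asymptotic rate of order $\kappa^{-a}$, where $\kappa$ is the condition number of the normal equations and constants may depend on the dimensions. For $k\ge3$ and integers $a\ge1$, the least possible $N$ satisfies
$$\log_2N=\max\{\lceil (n-r)/a\rceil-k,\,0\}+O(\log^2m).$$
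Scalar packets still allow convergence, but their best exponent is exactly $a=n-r$, however many are used. Packets of two numbers allow the optimal exponent $a=1$.

*Keywords:* Distributed algorithm, least squares, asynchronous iteration, limited bandwidth.

## 1. Introduction

When the rows of a large linear algebraic equation (LAE) are spread over a network, an estimate of the solution may not fit in one message. Liu and Martinez [1] handle this with a common schedule: all agents agree on one part of the solution before moving to the next. They point out that stopping simultaneously is difficult, and they ask for an algorithm in which agents work on different parts. We study the fully uncoordinated form of this question, in which each piece of a message arrives at its own time.

*Literature review:* The solvers of [2, 3] exchange vectors of length at least $n$. For consistent equations, [4] tolerates asynchrony with full-length messages. Short messages are obtained through a shared schedule in [1, 5], and through a shared time-varying compression vector in [6].

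Chazan and Miranker [7] showed that an iteration $z\leftarrow Mz+c$ with scalar components converges under all delay patterns exactly when $|M|$ has spectral radius below one; see also [8]. Results for general positive definite matrices, such as [9, 10], use random updates and conditions on the delay bound. These works analyze given iterations. We know of no earlier result that determines, over all reformulations with auxiliary variables, how the achievable rate depends on the size and number of packets.

*Statement of contributions:* We settle this dependence for the time-invariant linear algorithms of Section 2. Let $d=n-r$.

- A rate of order $\kappa^{-a}$ with packets of sizes $k_1,\dots,k_N$ requires $a\ge1$ and $\sum_\alpha(2^{k_\alpha}-1)\ge2^{\lceil d/\lfloor a\rfloor\rceil-1}$. This holds on every network and with private states of any dimension.
- For $k\ge3$, an explicit algorithm matches this bound on $N$ within a factor $m^{O(\log m)}$. Up to that factor, each number removed from a packet shorter than $d/a$ doubles the number of packets.
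- Polynomially many scalar packets suffice for convergence, so auxiliary variables remove the Chazan–Miranker restriction on the matrix. Their optimal exponent is $d$, and it drops to $1$ for packets of size two.

The main new ideas are a recursive linear network that divides by a determinant, and a weighted count of neutral modes that must double as $A$ loses rank. We also use the 1-radius of a matrix family [11], classical tools from arithmetic complexity [12–14], and a positivity device of Turakainen [15], whose analogue for monotone circuits appears in [16].

Section 2 formulates the problem. Sections 3 and 4 construct and analyze the algorithms, Section 5 proves the lower bound, and Section 6 discusses its scope.

*Notation.* We write $\operatorname{spr}$ for spectral radius, $|M|$ for entrywise absolute value, and $\mathbf e_s$ for a coordinate vector. The corank of a matrix is the dimension of its kernel. We write $f\asymp g$ if $f/g$ lies between positive constants independent of the data. A quantity is $O(T^{-\infty})$ if it is $O(T^{-s})$ for every $s$.

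## 2. Motivation and problem formulation

Consider $l$ agents on a connected undirected graph. Agent $i$ knows the row block $A_i\in\mathbb R^{r\times n}$, $b_i\in\mathbb R^r$ of the LAE $Ax=b$, where $1\le r<n\le m=lr$. Put $d=n-r$.

Let $\mathcal U$ be the open set of $r\times n$ matrices whose singular values lie in $(1/2,1)$. Let $\mathcal A$ consist of the matrices in $\mathcal U^l$ with full column rank. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $H=A^\top A$ satisfy $1/4<\lambda_r\le\lambda_1<l$. Hence $\kappa:=\lambda_1/\lambda_n\asymp1/\lambda_n$, and $\kappa$ is unbounded on $\mathcal A$.

In a *linear algorithm*, agent $i$ has a private state $y_i$ and an estimate $x^{(i)}=C_iy_i$. There are $N$ *packets* $z_\alpha=E_\alpha y_{o(\alpha)}\in\mathbb R^{k_\alpha}$, where $o(\alpha)$ is the owner of packet $\alpha$. Owners and dimensions do not depend on the data. An inactive agent keeps its state, and an active agent performs
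$$y_i(t+1)=F_iy_i(t)+\sum_{\alpha}G_{i\alpha}z_\alpha(\tau_{i\alpha}(t))+K_ib_i. \tag{1}$$
The sum runs over packets owned by $i$ and its neighbors. The entries of one packet travel together, while different packets may have different ages.

**Assumption 1.** *The matrices $F_i,G_{i\alpha},K_i,C_i$, and $E_\alpha$ for $o(\alpha)=i$, are functions of $A_i$ alone. They are $C^\infty$ on a dense open subset of $\mathcal U$.*

This assumption is in force throughout. It permits all semialgebraic formulas, including local inverses, projections, norms and comparisons.

In a *$B$-schedule*, each agent is active at least once in any $B$ consecutive times, and $t-B\le\tau_{i\alpha}(t)\le t$. For large $B$ this includes links that carry only one packet per step. The initial condition consists of arbitrary states at time $0$ and arbitrary packet values at negative times.

The algorithm *converges at $A$ with rate $\gamma>0$* if, for every $b$, it has an equilibrium $y^*$ with $C_iy_i^*=A^\dagger b$ for all $i$, and
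$$\|y(t)-y^*\|\le c(A)\,e^{-\gamma t/B}\,\mathrm{err}_0 \tag{2}$$
for every $B$, every $B$-schedule and every initial condition. Here $\mathrm{err}_0$ is the largest initial deviation of a state or packet from equilibrium. The algorithm is a *solver of exponent $a\ge0$* if, for some $c_0>0$, it converges with rate $c_0\kappa^{-a}$ at every $A\in\mathcal A$.

**Problem 1.** *For which $(k,N,a)$ is there a solver of exponent $a$ with $N$ packets of size at most $k$?*

## 3. The distributed algorithms

We first describe a *diagram*. Its nodes hold vectors, and its edges carry matrix weights whose entries are polynomials in $A$. Each node is either an entry of $b$ or the sum of the weighted values on its incoming edges. We then replace the edges by local computations.

The starting point is
$$A^\dagger b=\operatorname{adj}(H)A^\top b/\det H.$$
The numerator needs $n^2m$ edges and no cycles, each weight being a cofactor of $H$ times an entry of $A$. Each of its $n$ coordinates is passed through a *divider* of gain $1/\det H$ and then copied to all agents.

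### 3.1. The divider

Fix an integer $a\ge1$. Let $p=\lceil d/a\rceil$ and $1\le h\le p$. Let $\sigma_s$ be the $s$-th elementary symmetric function of the eigenvalues of $H$, which is a polynomial in $A$. Define
$$u_0=1,\qquad u_q=\eta^{q^2}\sigma_{n-a(p-q)},\qquad \ell_q=u_q/u_{q-1}\qquad(1\le q\le p).$$

**Lemma 1.** *For a sufficiently small constant $\eta>0$, there is $c>0$ such that, on $\mathcal A$,*
$$\ell_1<1,\qquad \ell_{q+1}\le\ell_q/5,\qquad \ell_p\ge c\lambda_n^a. \tag{3}$$

*Proof.* Put $s_0=r$ and $s_q=n-a(p-q)$ for $q\ge1$. Then $1\le s_1-s_0\le a$, and all later gaps equal $a$. Since $\sigma_s\asymp\lambda_1\cdots\lambda_s$ and $\lambda_1\cdots\lambda_r\asymp1$,
$$\ell_q\asymp\eta^{2q-1}\prod_{s_{q-1}<s\le s_q}\lambda_s,$$
with constants independent of $\eta$. These products are bounded, each is at most a constant times its predecessor, and the last is at least a constant times $\lambda_n^a$. □

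Define $Q\in\mathbb R^{h\times h}$ by
$$(Qv)_s=-v_{s+1}\quad(s<h),\qquad (Qv)_h=\sum_{s=1}^hu_sv_{h+1-s}.$$
The module $\mathcal D_h$ is one node $v\in\mathbb R^h$ with a self-loop of weight $I-Q$. Its scalar input enters along $\mathbf e_h$, and its output is $v_1$.

Put $\Delta_h=u_h$. For $h\le q<p$, set
$$\Delta_{q+1}=(\Delta_q/u_q)^2u_{q-1}u_{q+1},\qquad w_q=(\Delta_q/u_q)^2(u_q^2-u_{q-1}u_{q+1}). \tag{4}$$
By induction, $\Delta_q$ is a product of $2^{q-h}$ of the $u$'s, one of which is $u_q$. So both expressions are polynomials, and $w_q>0$ by (3).

The module $\mathcal D_{q+1}$ consists of two copies of $\mathcal D_q$ in series, with an edge of weight $w_q$ from the output of the second to the input of the first. We will see that $\mathcal D_q$ has gain $1/\Delta_q$. The divider is $\mathcal D_p$, preceded by an edge of weight $\eta^{p^2}\Delta_p/u_p$.

### 3.2. From edges to packets

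We use two published facts.

**(F1)** [12, 13] Each $\sigma_s$ and each cofactor of $H$ is the $(1,1)$ entry of a product of $n^{O(1)}$ matrices of order $n^{O(1)}$ with entries affine in $H$. Balanced multiplication therefore gives it a fan-in-two arithmetic formula of depth $O(\log^2m)$ in the entries of $A$.

**(F2)** [14] If $f$ has such a formula of depth $s$, the map $(v_1,v_2,v_3)\mapsto(v_1+fv_2,v_2,v_3)$ is a composition of at most $4^s$ instructions $v_i\leftarrow v_i\pm\xi v_j$. Each $\xi$ is a variable or a constant.

We replace every edge by a chain of packets, one per instruction. Each packet holds all the working registers and is owned by an agent that knows the coefficient of its instruction. The original nodes are owned by agent 1. Packets are relayed along a spanning tree, which multiplies their number by at most $l$. An agent's state is the list of its packets, and $F_i=0$.

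*Packets of size $k\ge3$.* Take $h=\min\{k-2,p\}$. To apply $I-Q$, accumulate $(Qv)_h$ in an extra register by (F2), and then apply a constant matrix. This uses $h+2$ registers. Scalar weights are applied one factor at a time, using three registers.

A divider has $2^{p-h}$ copies of $\mathcal D_h$. It also has $2^{p-q-1}$ edges of weight $w_q$, each with fewer than $2^{q-h+1}$ factors. Thus it uses (F2) only $O(p2^{p-h})$ times, and
$$N\le2^{p-h}m^{O(\log m)}. \tag{5}$$

*Packets of size two.* Take $h=1$, so that every weight is scalar. Expand each weight into monomials in the shifted entries $A_{st}+2\in(1,3)$. For each monomial, multiply the first register by its factors one at a time, add the required multiple of that register to the second, and divide the factors out again. The second register accumulates the desired product.

*Scalar packets.* Here we use a different divider. Each factor in (F1) is a sum of $l$ locally known matrices, which can be accumulated in a second vector. After padding with zeros, we get
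$$-\det H=(U_L\cdots U_1)_{11},$$
where each $U_s$ is a bounded matrix of order $n'$ known to one agent, and $L,n'=m^{O(1)}$. Following [15], let
$$S=\begin{bmatrix}I\\-\mathbf 1^\top\\0\end{bmatrix},\qquad S'=\begin{bmatrix}I&0&-\mathbf 1\end{bmatrix},\qquad J=\frac{\mathbf 1\mathbf 1^\top}{n'+2},$$
where $J$ has order $n'+2$. Then $S'S=I$, $JS=0$, $S'J=0$ and $J^2=J$. For a small constant $\eta_0>0$, the matrices $\tilde U_s=J+\eta_0SU_sS'$ have positive entries, and
$$(n'+2)(\tilde U_L\cdots\tilde U_1)_{11}=1-\eta_1\det H,\qquad \eta_1=(n'+2)\eta_0^L. \tag{6}$$
The divider is a scalar node with input weight $\eta_1$ and a feedback loop that evaluates (6). Every coordinate of every intermediate vector is a separate packet. The numerator is evaluated by (F1), also coordinate by coordinate. In total $N=m^{O(1)}$.

## 4. Convergence analysis

### 4.1. Rates and path sums

When all $\operatorname{spr}F_i<1$, define the steady-state matrix $M=M(A)$, of order $D=\sum k_\alpha$, by its blocks
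$$M_{\alpha\beta}=E_\alpha(I-F_i)^{-1}G_{i\beta},\qquad i=o(\alpha).$$
Let $M_\alpha$ agree with $M$ in block row $\alpha$ and vanish elsewhere. Then $M=\sum M_\alpha$ and $\operatorname{rank}M_\alpha\le k_\alpha$.

For a word $\pi=(\alpha_1,\dots,\alpha_T)$, put $M_\pi=M_{\alpha_T}\cdots M_{\alpha_1}$, with $M_\emptyset=I$. Its nonzero blocks are products along paths of packets. The relevant growth rate is the unnormalized 1-radius
$$\varrho(A)=\lim_{T\to\infty}\Big(\sum_{|\pi|=T}\|M_\pi\|\Big)^{1/T}.$$
For scalar packets, $\varrho=\operatorname{spr}|M|$. The next lemma adapts the argument of [7].

**Lemma 2.** *(a) For a solver, $\operatorname{spr}F_i<1$ on $\mathcal U$. If it converges at $A$ with rate $\gamma$, then $\varrho(A)\le e^{-\gamma/2}$.*

*(b) Suppose the states are the packets, all $F_i=0$, and $\sum_\pi\zeta^{|\pi|}\|M_\pi\|<\infty$ for some $\zeta>1$. Then the equilibrium is unique and (2) holds with $\gamma=\frac12\ln\zeta$.*

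*Proof.* (a) Every element of $\mathcal U$ is the $i$-th block of some $A\in\mathcal A$. Take $b=0$, so that $y^*=0$. Let the recent initial history of packet $\alpha$ contain all of $Z_\alpha(0)=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_{k_\alpha}\}$.

For large $B$, agent $i$ can be fed any prescribed finite sequence of these values. By (2) its state is bounded uniformly over these sequences, so $\sum_t\|F_i^tG_{i\alpha}\|<\infty$. A left eigenvector $\phi$ of $F_i$ with eigenvalue of modulus at least one must therefore annihilate every $G_{i\alpha}$. Then $|\phi y_i(t)|$ never decreases, which contradicts (2).

Next define the finite sets $Z_\alpha(q)=\sum_\beta M_{\alpha\beta}Z_\beta(q-1)$, using sums of sets. Divide time into phases of length $B/2$. Any value issued in one phase can be read throughout the next. In each phase, let every agent run through all tuples of the previously prepared values, holding each tuple for a long time.

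For fixed $T$ and $B\to\infty$, every element of $Z_\alpha(T)$ is then approximated by a value issued in phase $T$. Its norm is thus at most $Ce^{-\gamma T/2}$, with $C$ independent of $T$.

Now $Z_\alpha(T)$ is the sum, over all paths ending at $\alpha$, of the sets $M_{\alpha\alpha_{T-1}}\cdots M_{\alpha_1\alpha_0}Z_{\alpha_0}(0)$. Signs can be chosen independently on different paths. Doing so for each matrix entry gives $\sum_{|\pi|=T}\|M_\pi\|\le C'e^{-\gamma T/2}$.

(b) The hypothesis gives $\operatorname{spr}M<1$, so the equilibrium is unique. Expand the error at time $t$ backwards through (1) until initial values are reached. Each substitution goes back at most $2B$ steps, and initial values occur only before time $B$. So each path in the expansion has length at least $t/(2B)-1$, and it occurs at most once. Summing proves (2). □

### 4.2. Rates of the proposed algorithms

**Theorem 1.** *On every connected graph there are solvers with the following properties:*

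1. *exponent $a$, packet size at most $k$, and $N\le2^{\max\{\lceil d/a\rceil-k,0\}}m^{O(\log m)}$, for any integers $a\ge1$ and $k\ge3$;*
2. *exponent $1$ and packet size at most two;*
3. *exponent $d$ and $m^{O(1)}$ scalar packets.*

*Proof.* By (3), $u_s^2>4u_{s-1}u_{s+1}$. A polynomial with positive coefficients satisfying these inequalities has distinct negative roots [17]. Hence
$$\sum_{s=0}^hu_sx^{h-s}=\prod_{s=1}^h(x+\beta_s),\qquad \beta_s>0,\quad \sum\beta_s=u_1<1,\quad \sum\beta_s^{-1}=\ell_h^{-1}.$$
The $\beta_s$ are the eigenvalues of $Q$.

Let $g_q(\zeta)$ be the sum of the weights of all walks from input to output in $\mathcal D_q$, with a factor $\zeta$ for each node visit. Put $\epsilon=1-1/\zeta$. Solving $(Q-\epsilon I)v=\mathbf e_h$ gives
$$g_h(\zeta)=\sum_{T\ge0}\zeta^{T+1}\mathbf e_1^\top(I-Q)^T\mathbf e_h=\prod_s\frac1{\beta_s-\epsilon}=\prod_s\frac{\zeta}{1-(1-\beta_s)\zeta}.$$
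This series has nonnegative coefficients. Since $w_q>0$, every walk from input to output in every module has nonnegative weight. Moreover, $g_{q+1}=g_q^2/(1-w_qg_q^2)$ whenever $w_qg_q^2<1$.

Choose $\epsilon=2^{-p}\ell_p$, which is smaller than every $\beta_s$, and let $f_q=1/(\Delta_qg_q)$. We claim that every $g_q$ converges and
$$0\le1-f_q\le2^{q-h}\epsilon/\ell_q\le1/2. \tag{7}$$
For $q=h$, this follows from $f_h=\prod(1-\epsilon/\beta_s)$. If it holds for $q$, then
$$1-f_q^2\le2(1-f_q)<\ell_{q+1}/\ell_q.$$
By (4), this says $w_qg_q^2<1$. Also by (4),
$$1-f_{q+1}=(1-f_q^2)\,\ell_q/\ell_{q+1},$$
which proves (7) for $q+1$. The same recursion at $\epsilon=0$ gives $g_q(1)=1/\Delta_q$. Thus the divider has gain $1/\det H$.

An arbitrary walk in $\mathcal D_p$ consists of complete passages through copies of $\mathcal D_h$, plus at most two incomplete passages. The incomplete passages have convergent norm sums because $\zeta\operatorname{spr}(I-Q)<1$. The middle part extends to a walk from input to output by adding fixed walks of positive weight. So the $\zeta$-weighted norm sum over all walks converges. The acyclic parts of the diagram do not affect this.

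Replacing the edges by chains preserves their products and stretches walks by at most a data-independent factor $\Lambda$. Lemma 2(b) therefore gives the rate
$$\frac{\ln\zeta}{2\Lambda}\ge\frac{\epsilon}{2\Lambda}\ge c\lambda_n^a.$$
Together with (5), this proves statements 1 and 2.

For scalar packets, all coefficients on cycles are positive. By (6), the paths making one round trip have total weight $1-\eta_1\det H$. They have length at most some constant $\Lambda$. Lemma 2(b) thus applies with $\zeta^\Lambda=1+\eta_1\det H$. Since $\det H\ge4^{-r}\lambda_n^d$, statement 3 follows. □

## 5. Limits of all linear algorithms

**Theorem 2.** *Every solver of exponent $a$, on any graph, satisfies $a\ge1$ and*
$$\sum_{\alpha=1}^N\big(2^{k_\alpha}-1\big)\ \ge\ 2^{\lceil d/\lfloor a\rfloor\rceil-1}. \tag{8}$$
*If all its packets are scalar, then $a\ge d$.*

We will assign to each matrix a weighted count $\Phi$ of the modes of $M$ with eigenvalue $1$. The left side of (8) bounds this count. The required rate forces it to double whenever the corank grows by $\lfloor a\rfloor$.

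Fix a solver and put $j=\lfloor a\rfloor$. Choose a nonempty open $\mathcal V\subset\mathcal U$ on which the coefficients of all agents are smooth, and let $\mathcal O=\mathcal V^l$. By Lemma 2(a), $M$ is smooth on $\mathcal O$, and
$$\varrho(A)\le1-c\lambda_n^a\qquad\text{for }A\in\mathcal O\cap\mathcal A. \tag{9}$$
The set $\mathcal O$ contains matrices of corank $d$, obtained by giving all agents the same block.

At every rank-deficient $A^0\in\mathcal O$, the matrix $M(A^0)$ has eigenvalue $1$. Otherwise $(I-M)^{-1}$ would be bounded near $A^0$, and the equilibrium equations would make $A^\dagger$ bounded there too.

### 5.1. Critical factors

A maximal chain of common real invariant subspaces puts the family $(M_\alpha)$ in block triangular form. Its diagonal blocks, called *factors*, are irreducible families. They are unique up to order and similarity. By the Brauer–Nesbitt theorem, two families with the same traces $\operatorname{tr}M_\pi$ for all words have the same factors [18, §7].

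A factor is *critical* if $M=\sum M_\alpha$ has eigenvalue $1$ on it. A *type* is a similarity class of critical factors. Let $\mu_W$ be the number of factors of type $W$, and define
$$\Phi(A)=\sum_W(2^{\mu_W}-1).$$

Assign each type to an index $\alpha$ for which $M_\alpha$ is nonzero on it. The multiplicities assigned to $\alpha$ sum to at most $\operatorname{rank}M_\alpha\le k_\alpha$. Since $2^x-1$ is superadditive,
$$\mu_W\le\max_\alpha k_\alpha,\qquad \Phi(A)\le\sum_\alpha(2^{k_\alpha}-1). \tag{10}$$
Also, $\Phi(A)\ge1$ at every rank-deficient $A\in\mathcal O$.

The norm in the next lemma is a variant of the extremal norms of [11].

**Lemma 3.** *For $A\in\mathcal O$, every factor has a norm satisfying $\sum_\alpha|M_\alpha v|\le|v|$. On a critical factor, the eigenvalue $1$ of $M$ is algebraically simple.*

*Proof.* The norm inequality passes to invariant subspaces and quotients. If $A$ has full rank, (9) allows us to take $|v|=\sum_\pi\|M_\pi v\|$.

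Otherwise, approximate $A$ by full-rank matrices. By John's ellipsoid theorem, changes of basis put their norms between $\|v\|$ and $\sqrt D\|v\|$. Along a subsequence, both the transformed families and the norms converge. The limit satisfies the norm inequality and has the same traces as the family at $A$. It therefore has the same factors.

Now work on a critical factor. Since $M$ is nonexpansive, its eigenvalue $1$ is semisimple. Let $Mz=z\ne0$, and choose a functional $\phi$ of norm one with $\phi(z)=|z|$. For every $T$,
$$|z|=\sum_{|\pi|=T}\phi(M_\pi z)\le\sum_{|\pi|=T}|M_\pi z|\le|z|.$$
Hence $\phi(M_\pi z)=|M_\pi z|$ for every word.

Let $\mathcal K$ be the closed convex cone generated by the $M_\pi z$. It is invariant under each $M_\alpha$, has interior by irreducibility, and does not contain $-z$.

Suppose the fixed space of $M$ has dimension at least two. A path of nonzero fixed vectors from $z$ to $-z$ then meets the boundary of $\mathcal K$, say at $z'$. Take a nonzero functional $\psi\ge0$ on $\mathcal K$ with $\psi(z')=0$. Since $z'=\sum_{|\pi|=T}M_\pi z'$, we get $\psi(M_\pi z')=0$ for every word. These vectors span the factor, a contradiction. □

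Consider a sequence $A_\nu\to A^0$ in $\mathcal O$. For each $A_\nu$, choose a maximal invariant chain and an adapted orthonormal basis. Pass to a subsequence along which the bases converge and the following are constant: the block sizes, which blocks are critical, and which blocks are similar. We call this a *degeneration*.

Each diagonal block $V_\nu$ converges to a possibly reducible family $\bar V$. The factors of all the $\bar V$ together are the factors at $A^0$. Similar blocks have limits with the same factors, because their traces agree. The limit of a critical block has at least one critical factor.

A critical block *tends to $W$* if its limit has exactly one critical factor, and that factor has type $W$. A type $W$ at $A^0$ is *saturated* if $\mu_W$ blocks tend to it.

**Lemma 4.** *If a degeneration has no saturated type, then $\Phi(A^0)\ge2\Phi(A_\nu)$.*

*Proof.* For a type $V$ at $A_\nu$, let $n_{VW}$ count the factors of type $W$ in its limit. Let $\mathcal I$ be the set of $V$ with $\sum_Wn_{VW}=1$, and put $x_W=\sum_{V\in\mathcal I}n_{VW}\mu_V$. Then
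$$\mu_W-x_W\ge\max\Big\{1,\ \sum_{V\notin\mathcal I}n_{VW}\mu_V\Big\}.$$
The function $\varphi(x)=2^x-1$ satisfies $\varphi(x+y)=\varphi(x)\varphi(y)+\varphi(x)+\varphi(y)$. Therefore
$$\varphi(\mu_W)\ge2\varphi(x_W)+\varphi(\mu_W-x_W)\ge2\sum_{V\in\mathcal I}n_{VW}\varphi(\mu_V)+\sum_{V\notin\mathcal I}n_{VW}\varphi(\mu_V).$$
Sum over $W$, and use $\sum_Wn_{VW}\ge2$ for $V\notin\mathcal I$. □

### 5.2. Isolating one type

Fix $A^0\in\mathcal O$. We will separate its types by the frequencies with which they use short words. For each type $W$, choose right and left fixed vectors $z_W,\phi_W$ of $M$ with $\phi_Wz_W=1$.

The numbers $\phi_WM_\pi z_W$ determine $W$. Indeed, suppose they agree for $W$ and $W'$. The invariant subspace of $W\oplus W'$ generated by $(z_W,z_{W'})$ is then annihilated by $(\phi_W,-\phi_{W'})$. It is proper and projects onto both irreducible summands, so it is the graph of a similarity.

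Introduce an extra letter with $M_0=I$, and put $R_w=2^{-L}M_w$ for $w\in\{0,\dots,N\}^L$. For large $L$, the vectors $(\phi_WR_wz_W)_w$ are distinct for distinct types. Fix such an $L$, and real numbers $\omega_w$ for which the means
$$\bar\omega_W=\sum_w\omega_w\,\phi_WR_wz_W$$
are distinct.

Choose a smooth compactly supported $\chi_W:\mathbb R\to[0,1]$ equal to $1$ near $\bar\omega_W$ and to $0$ near the other means. Write $\chi_W(x)=\int\hat\chi_W(\xi)e^{\mathrm i\xi x}d\xi$, where $\hat\chi_W$ decays faster than any power. With $R(\theta)=\sum_we^{\mathrm i\theta\omega_w}R_w(A)$, define the real matrix
$$\Psi_{W,T}(A)=\sum_{w_1,\dots,w_T}\chi_W\Big(\frac1T\sum_t\omega_{w_t}\Big)R_{w_T}\cdots R_{w_1}=\int\hat\chi_W(\xi)R(\xi/T)^T\,d\xi.$$

The scalar weights in these sums have modulus at most one. So Lemma 3 gives $\operatorname{spr}R(\theta)\le1$ for real $\theta$, and $\operatorname{spr}\Psi_{W,T}\le1$, throughout $\mathcal O$. By the binomial theorem, the family $(M_\alpha/2)_{0\le\alpha\le N}$ has 1-radius at most $(1+\varrho)/2$. Hence
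$$\operatorname{spr}\Psi_{W,T}(A)\le(1+\varrho(A))/2\qquad\text{for }A\in\mathcal O\cap\mathcal A. \tag{11}$$
We will also use a consequence of the Schur form. For matrices of order at most $D$,
$$\operatorname{spr}X\le1\quad\Longrightarrow\quad\|X^T\|\le C_D\big(T(1+\|X\|)\big)^D. \tag{12}$$

**Lemma 5.** *Consider a diagonal block of a degeneration to $A^0$, and let $T=T_\nu\to\infty$. If the block tends to $W'$, then on it*
$$\Psi_{W,T}(A_\nu)=\chi_W(\bar\omega_{W'})P_\nu+O(T^{-\infty}),$$
*where the $P_\nu$ are uniformly bounded projections of rank one. If its limit has no critical factor, then $\Psi_{W,T}(A_\nu)=O(T^{-\infty})$ on it.*

*Proof.* We use the spectral perturbation method of Nagaev [19]. By (12), the range $|\xi|>T^{1/4}$ contributes $O(T^{-\infty})$ to the integral.

On the limit block, the eigenvalues of $M$ lie in the closed unit disc. Each one other than $1$ gives an eigenvalue of $R(0)=((I+M)/2)^L$ of modulus below one. If there is no critical factor, $R(\theta)^T$ therefore decays exponentially, uniformly for small $\theta$ and large $\nu$. This proves the second assertion.

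In the first case, Lemma 3 shows that $1$ is a simple eigenvalue on the limit block. So, for complex $\theta$ in a fixed disc and large $\nu$,
$$R(\theta)^T=e^{T\psi_\nu(\theta)}P_\nu(\theta)+O(e^{-cT}).$$
Here $\psi_\nu$ and the rank-one projection $P_\nu$ are holomorphic and uniformly bounded. The block is critical, so $\psi_\nu(0)=0$. First-order perturbation gives $\psi_\nu'(0)=\mathrm i\bar\omega_\nu$, where
$$\bar\omega_\nu=\sum_w\omega_w\operatorname{tr}(P_\nu(0)R_w)$$
is real and converges to $\bar\omega_{W'}$.

For $|\xi|\le T^{1/4}$, the function
$$\Theta(u,\xi)=\exp\big(\psi_\nu(u\xi)/u-\mathrm i\bar\omega_\nu\xi\big)P_\nu(u\xi)$$
is holomorphic and uniformly bounded on $|u|\le T^{-1/2}$, since its exponent is $O(|u|\xi^2)$. Cauchy's estimate gives, for every fixed $S$,
$$\Theta(1/T,\xi)=P_\nu(0)+\sum_{s=1}^{S-1}T^{-s}\Theta_s(\xi)+O(T^{-S/2}).$$
Each $\Theta_s$ is a polynomial with coefficients bounded in $\nu$, and $\Theta_s(0)=0$.

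Multiply by $\hat\chi_W(\xi)e^{\mathrm i\bar\omega_\nu\xi}$ and integrate. The polynomial terms may be integrated over all of $\mathbb R$, with error $O(T^{-\infty})$. Those with $s\ge1$ give positive-order derivatives of $\chi_W$ at $\bar\omega_\nu$, which vanish for large $\nu$. Since $S$ is arbitrary, the assertion follows. □

### 5.3. The doubling step

**Lemma 6.** *Let $P$ be a nonnegative polynomial on $\mathbb R^{m\times n}$ of degree at most $2j+1$. If $P$ vanishes on all matrices of rank at most $j$, then $P=0$.*

*Proof.* For matrices $Y_1,\dots,Y_n$ of rank at most one, consider $P(\sum t_sY_s)$ as a polynomial in $t$. If it is nonzero, its lexicographically leading monomial has even exponents, by nonnegativity. That monomial therefore involves at most $j$ variables. Setting the others to zero leaves a nonzero polynomial, contrary to the hypothesis. Every matrix has the form $\sum Y_s$, so $P=0$. □

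**Lemma 7.** *For every $A^0\in\mathcal O$, there are a matrix $Y$ of rank at most $j$ and a sequence $\delta_\nu\downarrow0$ such that no degeneration extracted from $A^0+\delta_\nu Y$ has a saturated type.*

*Proof.* For each type $W$ at $A^0$, put
$$f_{W,T}(A)=\mu_W-\operatorname{tr}\big(\Psi_{W,T}(A)^T\big).$$
Apply the product rule and (12), first to powers of $R$ and then to powers of $\Psi$. This gives $K\ge1$ such that, on a fixed ball around $A^0$, the functions $\Psi_{W,T}$ and $f_{W,T}$ and their derivatives up to order $2j+2$ are $O(T^K)$.

Since $a<j+1$, we can choose $\varepsilon>0$ with
$$\varepsilon KD<1,\qquad 2j+2-\varepsilon K>2a.$$
Set $T=\lceil\delta^{-\varepsilon}\rceil$ and $g_{W,\delta}(Y)=f_{W,T}(A^0+\delta Y)$. In what follows, $Y$ is fixed and $\delta\to0$.

Apply Lemma 5 to the constant sequence $A^0$. It shows that the characteristic polynomial of $\Psi_{W,T}(A^0)$ tends to $(x-1)^{\mu_W}x^{D-\mu_W}$. Replacing $A^0$ by $A^0+\delta Y$ changes its coefficients by $O(\delta T^{KD})=o(1)$. Thus $\mu_W$ eigenvalues are close to $1$, and the others eventually have modulus at most $1/2$. It follows that
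$$g_{W,\delta}(Y)\ge1-\operatorname{spr}\Psi_{W,T}(A^0+\delta Y)-D2^{-T}\ge-D2^{-T}. \tag{13}$$
If $W$ is saturated in a degeneration along $A^0+\delta_\nu Y$, then Lemma 5 makes all $\mu_W$ large eigenvalues equal to $1+O(T^{-\infty})$. Along that degeneration,
$$g_{W,\delta_\nu}(Y)=O(T^{-\infty}). \tag{14}$$

Let $\Pi_{W,\delta}$ be the Taylor polynomial of $g_{W,\delta}$ of degree $2j+1$ at $Y=0$. For each $Y$,
$$g_{W,\delta}(Y)-\Pi_{W,\delta}(Y)=O(\delta^{2j+2}T^K)=o(\delta^{2a}). \tag{15}$$
Take a thin singular value decomposition $A^0=U\Sigma V^\top$ and put $Y_*=UV^\top$. At $A^0+\delta Y_*$ we have $\lambda_n\ge\delta^2$. So (9), (11) and (13) give $g_{W,\delta}(Y_*)\ge c\delta^{2a}$. By (15), the coefficient norm of the Taylor polynomial satisfies
$$\|\Pi_{W,\delta}\|\ge c'\delta^{2a}. \tag{16}$$

Choose $\delta_\nu\downarrow0$ along which $\Pi_{W,\delta}/\|\Pi_{W,\delta}\|$ converges to a nonzero polynomial $\Pi_W$ for every $W$. By (15) and (16), $g_{W,\delta}/\|\Pi_{W,\delta}\|$ converges pointwise to the same limit. Then (13) gives $\Pi_W\ge0$.

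By Lemma 6, no $\Pi_W$ vanishes on all matrices of rank at most $j$. These matrices are the products $Y'Y''$ with inner dimension $j$, and a product of nonzero polynomials in $(Y',Y'')$ is nonzero. Hence one matrix $Y$ of rank at most $j$ has $\Pi_W(Y)>0$ for all $W$. For this $Y$ we have $g_{W,\delta_\nu}(Y)\ge c''\delta_\nu^{2a}$ for large $\nu$, which rules out (14). □

*Proof of Theorem 2.* Start from $A^0\in\mathcal O$ of corank $d$. If $j=0$, Lemma 7 gives $Y=0$. But a constant sequence saturates every type, and $A^0$ has at least one type. Thus $j\ge1$.

By Lemmas 7 and 4, there is $A^1\in\mathcal O$ of corank at least $d-j$ with $\Phi(A^0)\ge2\Phi(A^1)$. Apply this step $\lceil d/j\rceil-1$ times in all. The final matrix is still rank-deficient, so it has $\Phi\ge1$. Therefore $\Phi(A^0)\ge2^{\lceil d/j\rceil-1}$, and (10) gives (8).

Now suppose all packets are scalar. Each entry of $M$ depends on a single block $A_i$. We may therefore shrink $\mathcal V$ until every entry is either identically zero or nowhere zero on $\mathcal O$. The strongly connected components of the graph of $M$ are then constant on $\mathcal O$.

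For each component $\mathcal C$, (9) and continuity give $\operatorname{spr}|M_{\mathcal C}|\le1$. If $M_{\mathcal C}$ has eigenvalue $1$, Wielandt's theorem makes it diagonally similar to the irreducible nonnegative matrix $|M_{\mathcal C}|$, so that eigenvalue is simple [20, §8.4].

Choose $A^0$ of corank $d$ in this smaller set. Apply Lemma 7, using invariant chains that refine the component decomposition. The limit of any critical block then lies within one component, so the block tends to some type $W$. By (10), $\mu_W=1$, and $W$ would be saturated.

Hence there is no critical block, and $A^0+\delta_\nu Y$ has full column rank. This forces $d\le\operatorname{rank}Y\le j\le a$. □

Combining the two theorems answers Problem 1.

**Corollary 1.** *For integers $k\ge3$ and $a\ge1$, let $N^*$ be the least number of packets of size at most $k$ in a solver of exponent $a$. On every connected graph,*
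$$-1\ \le\ \log_2N^*-\max\{\lceil d/a\rceil-k,\,0\}\ \le\ O(\log^2m).$$
*If the number of packets is unrestricted, the least exponent is $d$ for $k=1$, and it is $1$ for every $k\ge2$.*

## 6. Discussion and conclusion

Within our model, short packets do not prevent exact convergence, but they are expensive. By (8),
$$a\ge\frac{n-r}{k+1+\log_2N}.$$
For example, take $n=1000$, one row per agent, and packets of ten numbers. A rate of order $1/\kappa$ requires more than $2^{988}$ packets. With $2^{30}$ packets, the exponent is at least $25$. A scalable solver with short messages must therefore leave this model, as the common schedules of [1, 5, 6] do.

The results have three limitations. First, the lower bound concerns time-invariant linear updates, converging from arbitrary initial conditions, with packets that can be read out of order. It does not cover time stamps, in-order channels, random delays, or tuning to a known delay bound. Second, the exponents describe one algorithm as $\kappa\to\infty$, so they give no lower bound at a prescribed condition number. Third, the constants in Theorem 1 deteriorate rapidly with the dimensions. Its algorithms show that the lower bound is sharp, and we do not propose them for practical use.

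It remains open whether the tradeoff survives in-order delivery, and whether the $O(\log^2m)$ term can be reduced to $O(\log m)$.
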